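# Under Adam, Logits-SAM Can Squeeze All Probability onto the Least Likely Token

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative-gradient updates in Direct Preference Optimization (DPO) cause the *squeezing effect*: probability flows to the most likely token other than the rejected one. Luo et al. (2026) showed that sharpness-aware minimization in the output layer (logits-SAM) weakens this effect over one step of gradient descent. Their experiments, however, use AdamW. We analyze discrete, bias-corrected Adam in their fixed-feature model and find different behavior. Squeezing becomes an instability with a sharp learning-rate threshold that does not involve curvature. Above the threshold, subject to an upper step-size bound, the prediction collapses onto one token at an explicit time, provided that the SAM radius $\rho$ and Adam's constant $\epsilon$ are small. Logits-SAM does not prevent the collapse, but it changes the winner. When a chosen and a rejected term share the perturbation, the winner is the token whose initial share is closest, on a logarithmic scale, to a constant times $\sqrt{\epsilon/\rho}$. For $\epsilon\ll\rho$, this is the *least* likely token. When the rejected term is perturbed separately and $\rho\log(1/\epsilon)$ is large, the *second least* likely token wins.

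## 1 Introduction

DPO (Rafailov et al., 2023) trains a language model to prefer a chosen response to a rejected one. Lowering the probability of a rejected token frees mass that must go elsewhere. Ren & Sutherland (2024) showed that gradient descent (GD) sends it mainly to the most likely remaining token, and called this the squeezing effect.

Luo et al. (2026) traced the effect to high-curvature modes of the logit Hessian. They proved that a SAM step (Foret et al., 2021) of the appropriate sign raises the leading token less than a GD step does, and they proposed logits-SAM as an inexpensive remedy.

Both analyses use the fact that GD moves a logit in proportion to its gradient. Adam (Kingma & Ba, 2015) divides the gradient's scale out. We therefore ask: *when logits-SAM is run with Adam, which token receives the freed probability?*

Our contributions are the following.

- **A threshold.** With $\rho=\epsilon=0$, Adam preserves the odds between all non-rejected tokens. This state is stable below an explicit learning rate and unstable above it.
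- **A selection rule.** Above the threshold we determine when the prediction collapses and onto which token. Any non-rejected token can win, at arbitrarily small radii.
- **A different role for curvature.** Under separate perturbation, SAM's damping of high-curvature modes lets the lowest-curvature mode decide the outcome. That mode always favors the second least likely token.

To our knowledge, these are the first results on the long-time outcome of squeezing under Adam, with or without SAM.

## 2 Preliminaries

### 2.1 Preference optimization

On one preference pair, the DPO gradient is a positive sigmoid weight times the gradient of
$$\log \Pr(\text{rejected})-\log \Pr(\text{chosen}).$$
As in the softmax model of Ren & Sutherland (2024) and Luo et al. (2026), we hold this weight constant. After rescaling the loss, this is the limit of DPO as its temperature tends to zero.

### 2.2 Logits-SAM with Adam

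For an objective $\mathcal L$ of the output layer $W$, logits-SAM passes the gradient
$$G^t=\nabla\mathcal L\Big(W^t+\rho\,\frac{\nabla\mathcal L(W^t)}{\|\nabla\mathcal L(W^t)\|_F}\Big)$$
to the optimizer. Fix $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$. For $k=1,2$, let $\omega_k^t(s)\propto\beta_k^{t-s}$ be probability weights on $0\le s\le t$. Bias-corrected Adam is the entrywise update
$$W^{t+1}=W^t-\eta\,\frac{\sum_s\omega_1^t(s)G^s}{\big(\sum_s\omega_2^t(s)(G^s)^2\big)^{1/2}+\epsilon},$$
where $\eta>0$, $\epsilon\ge0$ and $0/0=0$. It coincides with AdamW at zero weight decay.

## 3 Learning dynamics under Adam

### 3.1 Setting

The vocabulary consists of the rejected token $y$ and tokens $1,\dots,n$, with $n\ge2$. For a fixed feature $\phi\neq0$, let
$$z=W\phi,\qquad p=\operatorname{softmax}(z),\qquad \pi_i=\frac{p_i}{1-p_y}\quad(1\le i\le n).$$
Thus $\pi$ describes how the non-rejected mass is shared. We assume $\pi_1^0>\dots>\pi_n^0$ and $p_y^0\le1/2$, and we consider two objectives.

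- **Separate perturbation:** $\mathcal L=\log p_y$. This is the negative-gradient objective analyzed by Luo et al. (2026).
- **Joint perturbation:** $\mathcal L=\log p_y-\log p^+_{y^+}$, where $p^+=\operatorname{softmax}(W\phi^+)$ is the prediction in a chosen context. One normalization covers both terms, as in their Algorithm 1. We assume that $\phi^+\ne0$ and $\phi$ have disjoint supports, so the terms interact only through this normalization.

In both cases, $\rho>0$ is the sign that Luo et al. recommend. Constants $c,C>0$ may depend on $W^0$, the features, $\eta$, $\beta_1$ and $\beta_2$, but not on $\rho$, $\epsilon$ or $t$.

### 3.2 Theory

We begin with the case in which no squeezing occurs.

**Proposition 3.1 (Conservation of odds).** *Let $\epsilon=0$. If $\rho=0$, or if the perturbation is separate, then $\pi^t=\pi^0$ for all $t$.*

Adam ignores the scale of a gradient, but it responds to changes in that scale. When $\beta_2>\beta_1$, a token with a growing gradient takes larger steps, which makes its gradient grow further. The gain of this loop is
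$$\gamma=h\Big(\frac{\beta_2}{1-\beta_2}-\frac{\beta_1}{1-\beta_1}\Big),\qquad h=\eta\|\phi\|_1 .$$

**Theorem 3.2 (Below the threshold).** *Let $\gamma<1$. For either objective, if $|\rho|$, $\epsilon$ and $\epsilon t$ are at most $c$, then*
$$p_y^t\le Ce^{-ct},\qquad \max_i\big|\log(\pi_i^t/\pi_i^0)\big|\le C(|\rho|+\epsilon t).$$

The rejected token is therefore removed long before the other odds change appreciably. Above the threshold we also need an upper bound on the step size.

**Assumption 3.3.** *We have $\gamma>1$ and $\beta_1e^{hR}<\beta_2$, where*
$$R=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}.$$

The second condition is automatic when $\beta_1=0$. Let $\zeta$ be the larger root of
$$(\zeta-\beta_1)(\zeta-\beta_2)=h(\beta_2-\beta_1)\zeta. \tag{1}$$
Then $\zeta>1$ exactly when $\gamma>1$.

**Definition 3.4.** A run *collapses onto token $j$ at time $T$* if
$$\max_i\big|\log(\pi_i^t/\pi_i^0)\big|\le Ce^{-c(T-t)}\quad(t\le T),\qquad 1-p_j^t\le Ce^{-c(t-T)}\quad(t\ge T).$$

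Because the constants are uniform, the transition occupies a bounded number of steps even as $T\to\infty$.

**Theorem 3.5 (Selection under joint perturbation).** *Under Assumption 3.3, there are constants $A,B>0$ with the following property. Fix $\kappa>0$ and let $\sigma=|\rho|+\epsilon>0$ be sufficiently small. Suppose that token $j$ minimizes*
$$\frac{A\epsilon}{\pi_i^0}+B\rho\,\pi_i^0 \tag{2}$$
*over $i$, with a gap of at least $\kappa\sigma$ to every other token. Then the run collapses onto $j$ at time $\log(1/\sigma)/\log\zeta$. The smallness condition and the constants $c,C$ may depend on $\kappa$.*

The constants $A$ and $B$ are determined by the scalar recursions (9). For $\rho,\epsilon>0$, expression (2) equals
$$2\sqrt{AB\epsilon\rho}\,\cosh\log(\pi_i^0/\pi^\star),\qquad \pi^\star=\sqrt{\frac{A\epsilon}{B\rho}}.$$
The winner is thus the token nearest to $\pi^\star$ on a logarithmic scale.

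**Corollary 3.6 (Any token can win).** *In the setting of Theorem 3.5, let $\sigma>0$ be sufficiently small.*

1. *If $\rho\le0$, then $p_1^t\to1$.*
2. *If $\rho>0$ and $\epsilon/\rho=B(\pi_j^0)^2/A$, then $p_j^t\to1$.*
3. *If $\rho>0$ and $\epsilon/\rho\le B(\pi_n^0)^2/A$, then $p_n^t\to1$.*

Each term of (2) is a small initial handicap. The constant $\epsilon$ slows tokens with small gradients. SAM damps the gradients of likely tokens, and this damping strengthens as the rejected term takes a growing share of the perturbation. The instability amplifies the lead of the least handicapped token.

Under separate perturbation the second handicap is absent. SAM then acts by giving the curvature modes slightly different growth rates.

**Theorem 3.7 (Selection under separate perturbation).** *Under Assumption 3.3, let $\epsilon>0$ and $|\rho|+\epsilon\le c$.*

1. *If $|\rho|\log(1/\epsilon)\le c$, the run collapses onto token $1$.*
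2. *If $\rho\log(1/\epsilon)\ge C$, the run collapses onto token $n-1$.*

*In both cases the collapse time is $(1+O(|\rho|))\log(1/\epsilon)/\log\zeta$.*

Appendix A contains the proofs. It also shows that under GD, token $1$ wins whenever $0\le\rho\|\phi\|_2<1$. The change of winner therefore requires both Adam and SAM.

### 3.3 From theory to practice

For $(\beta_1,\beta_2)=(0.9,0.999)$, we have $\gamma=990h$ and $R\approx7.27$. Assumption 3.3 then holds for
$$1.02\times10^{-3}\le\eta\|\phi\|_1\le1.43\times10^{-2}.$$
Luo et al. train Pythia-2.8B, which has width $2560$, at $\eta=10^{-6}$. At that scale, the interval corresponds to a mean absolute feature coordinate between about $0.4$ and $5.6$. Their radii of $10^{-5}$ to $10^{-3}$ are far above the customary $\epsilon=10^{-8}$. Within the model, the fast collapse is removed by making $\gamma<1$. Setting $\beta_1=\beta_2$ does so at every learning rate.

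**Limitations.** The selection theorems are asymptotic for a fixed initial distribution. They do not cover tokens whose gradients are already comparable to $\epsilon$, which large vocabularies contain. Part 2 of Theorem 3.7 requires $\epsilon$ to be exponentially small in $1/\rho$. We do not treat trained features, overlapping supports of $\phi$ and $\phi^+$, minibatch noise, weight decay or a varying DPO weight. We report no experiments, and our results do not contradict the benchmark gains of logits-SAM. They show that the GD explanation of those gains does not carry over to Adam in the same model.

## 4 Related work

**Squeezing effect.** The softmax model is due to Ren & Sutherland (2024). The SAM sign rule and the decomposition into modes of the logit Hessian are due to Luo et al. (2026). Their results describe one non-adaptive step. Razin et al. (2024) study likelihood displacement under gradient flow with trainable features.

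**Adam's two memories.** The first-order effect of $\beta_1\neq\beta_2$ is known. Cattaneo et al. (2024) derive it by backward error analysis. Fernández-Hernández et al. (2026) express it as a lag term proportional to the growth rate of the gradient, with the coefficient $\gamma/h$. Orvieto & Gower (2025) advocate $\beta_1=\beta_2$. Lemma A.1 gives an exact form of the lag with a positive kernel, which lets us follow the feedback beyond the linear regime.

**Adam in the output layer.** Han et al. (2026) observe that Adam gives unselected tokens nearly full steps unless $\epsilon$ restrains them. Kar (2026) studies the underestimation of rare tokens by adaptive methods. Fan & Szepesvári (2026) quantify the effect of small $\epsilon$ in separable classification. These works concern descent on cross-entropy.

**Implicit bias of SAM.** Moon et al. (2026) show that depth can make SAM amplify minor features first. The reversal studied here occurs in one linear layer and is permanent.

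## 5 Conclusion

In the fixed-feature model, Adam turns squeezing into an instability with threshold $\gamma=1$. Above it, the outcome is decided by effects of size $\epsilon$ and $\rho$. The damping of the leading token, which mitigates squeezing under GD, can then drive that token's probability to zero. Whether the same selection occurs with trained features remains open.

## Appendix A: Proofs

**Notation.** Write $Da^s=a^{s+1}-a^s$ for a sequence $a$. Let $x=(z_1,\dots,z_n)$ and $\Delta^t=Dx^t$. Vector equations are read in $\mathcal E=\mathbb R^n/\mathbb R\mathbf 1$, with norm $\|v\|=\max_iv_i-\min_iv_i$. Put
$$N^t=\sum_{s<t}\|\Delta^s\|,\qquad \mu=\|\phi\|_2^2,\qquad K_l=h(\beta_2^l-\beta_1^l).$$
Note that $\sum_{l\ge1}K_l=\gamma$. Set $\rho_\circ=\rho$ for joint perturbation and $\rho_\circ=0$ for separate perturbation, and let $\sigma=\epsilon+|\rho_\circ|$. All estimates assume $|\rho|,\epsilon\le1$. The constant $\vartheta\in(0,1)$ may increase from line to line.

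### A.1 A comparison principle for Adam

For a positive sequence $a$, define
$$S^t(a)=\Big(\sum_{s\le t}\omega_2^t(s)(a^s)^2\Big)^{1/2},\qquad U^t(a)=\frac{\sum_{s\le t}\omega_1^t(s)a^s}{S^t(a)}.$$
We also allow sequences on $\mathbb Z$ with a positive limit at $-\infty$. The weights are then normalized over all $s\le t$.

The ratio $U^t$ is unchanged when $a$ is multiplied by a positive constant. By Cauchy–Schwarz and AM–GM, with $r=t+1$,
$$U^t(a)^2\le\sum_s\frac{\omega_1^t(s)^2}{\omega_2^t(s)}=R^2\,\frac{(1-\beta_2^r)(1-\beta_1^{2r}/\beta_2^r)}{(1-\beta_1^r)^2}\le R^2.$$
The same bound holds on $\mathbb Z$, with $r=\infty$.

For $k=1,2$, let $\nu_k(s)\propto\beta_k^{t-s}(a^s)^k$ be probability weights on $s\le t$, and set
$$K_l^t(a)=hU^t(a)\,\big[\nu_2(s\le t-l)-\nu_1(s\le t-l)\big].$$
For a constant sequence on $\mathbb Z$, this equals $K_l$. Call $a$ *admissible* if $\beta_1a^{s+1}<\beta_2a^s$ for all $s$.

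**Lemma A.1.** *For positive sequences $a,\tilde a$ and $\Lambda=\log(\tilde a/a)$,*
$$h\big(U^t(\tilde a)-U^t(a)\big)=\sum_{l\ge1}D\Lambda^{t-l}\int_0^1K_l^t(ae^{\theta\Lambda})\,d\theta,$$
*where $t-l$ ranges over the index set. If $a$ is admissible, each $K_l^t(a)$ in this range is positive. In particular, if both sequences are admissible and $\tilde a/a$ is nondecreasing, then $U^t(\tilde a)\ge U^t(a)$.*

*Proof.* The derivative of $\log U^t(ae^{\theta\Lambda})$ in $\theta$ is $\mathbb E_{\nu_1}\Lambda-\mathbb E_{\nu_2}\Lambda$, with the weights of $ae^{\theta\Lambda}$. Summation by parts gives
$$\mathbb E_\nu\Lambda=\Lambda^t-\sum_lD\Lambda^{t-l}\,\nu(s\le t-l).$$
Integrating in $\theta$ proves the identity.

If $\beta_1>0$, admissibility says that $\nu_1(s)/\nu_2(s)$ is strictly increasing. Hence $\nu_1$ gives less mass than $\nu_2$ to every proper initial segment. If $\beta_1=0$, then $\nu_1$ is concentrated at $t$ and the same conclusion holds. Finally, geometric interpolation preserves admissibility. ∎

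### A.2 Dynamics of the logits

Let $q^t$ be the prediction at the perturbed weights, and let $g^t=1-q_y^t$. Define
$$\alpha(b,\pi)=\frac{\mu}{\sqrt{\mu(1+\|\pi\|_2^2)+b^2}},\qquad b^t=\frac{\|\phi^+\|_2\,\|p^{+,t}-e_{y^+}\|_2}{1-p_y^t},$$
with $b^t=0$ for separate perturbation. Write $\alpha^t=\alpha(b^t,\pi^t)\le\sqrt\mu$.

The gradient of $\log p_y$ is $(e_y-p)\phi^\top$. The perturbation therefore adds $\rho\alpha^t$ to $z_y$ and $-\rho\alpha^t\pi_i^t$ to $z_i$. Consequently,
$$q_i^t=g^t\operatorname{softmax}(\ell^t)_i,\qquad \ell^t=x^t-\rho\alpha^t\pi^t. \tag{3}$$
Multiplying Adam's update by $\phi$ gives
$$\Delta_i^t=hU^t(q_i)\,\psi\Big(\frac{\epsilon}{S^t(q_i)}\Big),\qquad Dz_y^t=-hU^t(g)\,\psi\Big(\frac{\epsilon}{S^t(g)}\Big), \tag{4}$$
where
$$\psi(u)=\frac1{\|\phi\|_1}\sum_{k:\phi_k\ne0}\frac{\phi_k^2}{|\phi_k|+u}.$$
The function $\psi$ is smooth and decreasing, with $\psi(0)=1$ and $\psi'(0)<0$.

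**Proof of Proposition 3.1.** Suppose that $\pi^s=\pi^0$ for $s\le t$. In either case of the proposition, (3) shows that each $q_i$ is a constant multiple of $g$ up to time $t$. By (4), all $\Delta_i^t$ are equal, so $\pi^{t+1}=\pi^0$. ∎

We next record three facts.

**(i) The rejected token decays.** By (4), $0<\Delta_i^t\le hR$ and $z_y$ decreases. Thus $p_y^t\le1/2$. The logit perturbation is bounded, so $g^t\ge c$ and $z_y$ falls by at least $c$ per step. Hence $p_y^t,q_y^t\le C\vartheta^t$.

**(ii) The sequence $b^t$ has total variation at most $C$.** In the chosen context the gradient signs are reversed, so each ratio $p_i^+/p_{y^+}^+$ with $i\ne y^+$ decreases. The quantity $b^t$ is a Lipschitz function of these ratios and of the decreasing sequence $p_y^t\le1/2$.

**(iii) The reference run.** Bars on $g$, $b$ and $\alpha$ refer to the run with $\rho=\epsilon=0$. The proof of Proposition 3.1 also applies in the chosen context. For joint perturbation, $\bar b^t$ is therefore a positive constant times $(1-p^{+,t}_{y^+})/(1-p_y^t)$, and $\bar\alpha^t$ is strictly increasing. The log-odds of $\bar g$ rise by at most $2hR$ per step. Since $\bar g\ge1/2$, this gives $\bar g^{t+1}\le e^{hR}\bar g^t$. Thus $\bar g$ is admissible under Assumption 3.3.

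**Lemma A.2.** *For all $i,j$,*
$$\Delta_i^t-\Delta_j^t=\sum_{l=1}^tK_l^{t,ij}\,(D\ell_i^{t-l}-D\ell_j^{t-l})+E_i^t-E_j^t, \tag{5}$$
*where*
$$K_l^{t,ij}=\int_0^1K_l^t(q_j^{1-\theta}q_i^\theta)\,d\theta,\qquad E_i^t=hU^t(q_i)\big[\psi(\epsilon/S^t(q_i))-1\big].$$
*If $N^t\le1$, then*
$$|E_i^t|\le C\epsilon,\qquad |K_l^{t,ij}-K_l|\le C(\vartheta^t+N^t+|\rho_\circ|)\,\vartheta^l. \tag{6}$$
*Moreover, with $r^s=\alpha(b^{s+1},\pi^s)-\alpha(b^s,\pi^s)$,*
$$D\ell^s=\Delta^s-\rho_\circ r^s\pi^s+O(|\rho|\,\|\Delta^s\|),\qquad \sum_s|r^s|\le C. \tag{7}$$

*Proof.* Equation (5) follows from (3), (4) and Lemma A.1. Equation (7) follows from (ii), because $\alpha(b,\pi)\pi$ is Lipschitz in $b$ and $x$. If $N^t\le1$, then $q_i^s\ge c$ for $s\le t$, which gives the bound on $E_i^t$.

Up to a constant factor, $q_j^{1-\theta}q_i^\theta$ equals $ge^\chi$, where
$$|\chi^s|\le\|\ell^s-\ell^0\|\le C(N^t+|\rho_\circ|)\qquad(s\le t).$$
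Both masses $\nu_k(s\le t-l)$ are $O(\beta_2^l)$. Removing $e^\chi$ changes them, and $U^t$, by factors $\exp(O(\max|\chi|))$.

Next replace $g$ by the constant sequence $1$ on $\mathbb Z$. By (i), this changes each of these quantities by $O(\beta_2^t+\sum_{s=0}^t\beta_2^{t-s}\vartheta^s)$, which is exponentially small in $t$. Since $l\le t$, it is $O(\vartheta^{t+l})$ after enlarging $\vartheta$. ∎

**Proof of Theorem 3.2.** The bound on $p_y^t$ is (i). Fix $\gamma'\in(\gamma,1)$. By (6), there are $t_0$, $\theta\in(0,1)$ and numbers $K_l'$ with $\sum_lK_l'\le\gamma'$ such that
$$|K_l^{t,ij}|\le K_l'\qquad\text{whenever } t\ge t_0 \text{ and } N^t,|\rho|\le\theta.$$
For small $\sigma$, finitely many applications of (5) give $N^{t_0}\le C\sigma$. If $t\ge t_0$ and $N^t\le\theta$, then summing the bounds from (5) and using (7) yields
$$N^{t+1}\le\gamma'(1+C|\rho|)N^t+C\big(|\rho|+\epsilon(t+1)\big).$$
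For small $|\rho|$ the first coefficient is bounded away from $1$, so $N^{t+1}\le C(|\rho|+\epsilon(t+1))$. The induction continues while this is at most $\theta$. Finally, $|\log(\pi_i^t/\pi_i^0)|\le N^t$. ∎

**The comparison with GD.** Under GD, $\Delta_i^t=\eta q_i^t$, and the bounds $g^t\ge c$ and $p_y^t\le C\vartheta^t$ still hold. Let $0\le\rho\sqrt\mu<1$. While token $1$ leads, $\pi_1-\pi_i\le x_1-x_i$, so (3) gives
$$\log(q_1/q_i)\ge(1-\rho\sqrt\mu)(x_1-x_i).$$
Hence $q_1\ge g/n$, and every gap $x_1-x_i$ with $i\neq1$ grows at least linearly. Thus $p_1^t\to1$.

### A.3 The lowest-curvature mode

In this subsection $\pi=\pi^0$ and $H=\operatorname{Diag}(\pi)-\pi\pi^\top$. The derivative of $x\mapsto\alpha(0,\pi(x))\pi(x)$ at $x^0$ is $\alpha(0,\pi)\Gamma$, where
$$\Gamma=\Big(I-\frac{\pi\pi^\top}{1+\|\pi\|_2^2}\Big)H.$$
Since $H\mathbf 1=0$, the matrix $\Gamma$ acts on $\mathcal E$. We diagonalize it with a secular equation, in the manner of Golub (1973). Below, $1/\pi$ is taken entrywise.

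**Lemma A.3.** *On $\mathcal E$, the operator $\Gamma$ has $n-1$ distinct positive eigenvalues. The component of $-1/\pi$ in the eigenspace of the smallest one has a unique largest coordinate, namely $n-1$.*

*Proof.* On each interval $(\pi_{k+1},\pi_k)$, the function
$$\lambda\mapsto\sum_i\frac{\pi_i}{\pi_i-\lambda}+\frac1{1+\lambda}$$
runs from $-\infty$ to $+\infty$, so it has a root $\lambda$. Put $w_i=1/(\pi_i-\lambda)$ and $\bar w=\pi^\top w=-1/(1+\lambda)$. Then
$$Hw=\mathbf 1+\lambda w-\bar w\pi,\qquad \pi^\top Hw=-\bar w(1+\|\pi\|_2^2).$$
It follows that $\Gamma w=\mathbf 1+\lambda w$. This gives all $n-1$ eigenvalues.

For the smallest one, $\pi_n<\lambda<\pi_{n-1}$, and therefore
$$w_n<0<w_1<\dots<w_{n-1}.$$
The matrix $H\Gamma$ is symmetric, so the eigenvectors are orthogonal for the inner product $u^\top Hv$ on $\mathcal E$. We have $(Hw)_i=\pi_i(w_i-\bar w)>0$ for $i<n$, and $\mathbf 1^\top Hw=0$. Hence
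$$(-1/\pi)^\top Hw=\sum_{i<n}(Hw)_i\Big(\frac1{\pi_n}-\frac1{\pi_i}\Big)>0.$$
The component is thus a positive multiple of $w$. ∎

### A.4 The growth phase

From now on, Assumption 3.3 holds. Equation (1) is equivalent to $\sum_lK_l\zeta^{-l}=1$, which also shows that $d\zeta/dh>0$. By generating functions, the renewal equation $f_t=\sum_{l=1}^tK_lf_{t-l}+F_t$ has the solution
$$f_t=\sum_{s=0}^tu_{t-s}F_s,\qquad u_0=1,\qquad u_t=h(\beta_2-\beta_1)\frac{\zeta^t-(\zeta')^t}{\zeta-\zeta'}\quad(t\ge1), \tag{8}$$
where $\zeta'=\beta_1\beta_2/\zeta$. In particular, $u_t\zeta^{-t}\to u_*>0$, locally uniformly in $h$.

Let $\bar K_l^t=K_l^t(\bar g)$, which is positive by (iii). Define
$$A_t=\sum_{l=1}^t\bar K_l^tA_{t-l}+h|\psi'(0)|\frac{U^t(\bar g)}{S^t(\bar g)},\qquad B_t=\sum_{l=1}^t\bar K_l^t\big(B_{t-l}+D\bar\alpha^{t-l}\big). \tag{9}$$

**Lemma A.4.** *The limits $A=\lim\zeta^{-t}A_t$ and $B=\lim\zeta^{-t}B_t$ exist, and $A>0$. For joint perturbation $B>0$, while for separate perturbation $B=0$.*

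*Proof.* Applying (6) to the reference run gives $|\bar K_l^t-K_l|\le C\vartheta^{t+l}$. Hence, for $t\ge1$, the number $\zeta^{-t}A_t$ is a combination of its predecessors with positive weights of total $1+O(\vartheta^t)$, plus a positive term of size $O(\zeta^{-t})$. The weight of the predecessor at time $0$ is $O(\vartheta^t)$.

These errors are summable. The running maximum is therefore bounded, and the running minimum over $t\ge1$ is bounded away from zero. It follows that
$$F_t:=A_t-\sum_{l=1}^tK_lA_{t-l}=O(1+\vartheta^t\zeta^t).$$
By (8) and dominated convergence, $\zeta^{-t}A_t\to u_*\sum_s\zeta^{-s}F_s$.

For joint perturbation, $D\bar\alpha>0$ by (iii), and the same argument applies to $B_t$. For separate perturbation, $D\bar\alpha=0$. ∎

Set $J=I$ for joint perturbation and $J=I-\rho\,\alpha(0,\pi^0)\Gamma$ for separate perturbation. Let $\Pi_k$ be the spectral projections of $\Gamma$. Let $\zeta_k$ be the larger root of (1) when $h$ is multiplied by the corresponding eigenvalue of $J$. Define
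$$\zeta_*=\max_k\zeta_k,\qquad T=\Big\lfloor\frac{\log(1/\sigma)}{\log\zeta_*}\Big\rfloor.$$
For joint perturbation, every $\zeta_k$ equals $\zeta$. For separate perturbation, $\zeta_k=\zeta+O(|\rho|)$.

Consider any sequence of runs with $(\rho,\epsilon)\to0$ and $\sigma>0$. After passing to a subsequence, we may assume that
$$(\epsilon/\sigma,\rho_\circ/\sigma)\to(\bar\epsilon,\bar\rho),\qquad \sigma\zeta_k^T\to\Theta_k\in[0,1],\qquad \max_k\Theta_k\ge1/\zeta.$$
Put
$$\xi=\sum_k\Theta_k\,\Pi_k\big(-\bar\epsilon A/\pi^0-\bar\rho B\pi^0\big). \tag{10}$$

**Lemma A.5.** *For small $(\rho,\epsilon)$, we have $N^t\le C\sigma\zeta_*^t$ for all $t$. There is also a constant $T_1$ such that, for each integer $\tau\le-T_1$,*
$$\limsup\big\|\Delta^{T+\tau}-\zeta^\tau\xi\big\|\le C\zeta^{2\tau}$$
*along the sequence of runs.*

*Proof.* **(1) Linearization.** Define $F^t$ by
$$\Delta^t=\sum_{l=1}^tK_lJ\Delta^{t-l}+F^t.$$
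For joint perturbation, $D\ell^s=\Delta^s+O(|\rho|)$. For separate perturbation, $\ell$ is a smooth function of $x$ alone, so $D\ell^s=J\Delta^s+O(N^{s+1}\|\Delta^s\|)$. In both cases, (5) and (6) give
$$\|F^t\|\le C\big(\sigma+\vartheta^tN^t+(N^t)^2\big)\qquad\text{if }N^t\le1. \tag{11}$$

**(2) Upper bound.** Let $Y_t=\max_{s\le t}\|\Delta^s\|/(\sigma\zeta_*^s)$, with $Y_{-1}=0$. Then $N^s\le C\sigma\zeta_*^sY_{s-1}$. Suppose that $\sum_{s\le t}N^s\le1$. Applying (8) in each eigenspace and using (11) gives
$$Y_t\le C+C\sum_{s\le t}(\vartheta^s+N^s)Y_{s-1}.$$
The discrete Grönwall inequality yields $Y_t\le C$, and hence $\sum_{s\le t+1}N^s\le C\sigma\zeta_*^t$.

The induction therefore continues up to $T-T_1$ for a constant $T_1$. After that time, $\|\Delta^t\|\le hR\le C\sigma\zeta_*^t$. This proves the first claim.

**(3) Fixed times.** On any fixed time interval, the runs converge to the reference run. Thus $K_l^{t,ij}\to\bar K_l^t$ and $r^s\to D\bar\alpha^s$, and
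$$\frac{E_i^t}{\sigma}\to-\bar\epsilon\,h|\psi'(0)|\,\frac{U^t(\bar g)}{\pi_i^0S^t(\bar g)}.$$
Induction in (5) and (7) now gives
$$\Delta^t/\sigma\to-\bar\epsilon A_t/\pi^0-\bar\rho B_t\pi^0.$$
So $F^s/\sigma$ has a limit $\bar F^s$ for each $s$. By the proof of Lemma A.4,
$$u_*\sum_s\zeta^{-s}\bar F^s=-\bar\epsilon A/\pi^0-\bar\rho B\pi^0.$$

**(4) Times near $T$.** Let $t=T+\tau$ with $\tau\le-T_1$, and let $u^{(k)}$ be the sequence in (8) for mode $k$. Then
$$\Pi_k\Delta^t=\sigma\zeta_k^t\sum_{s=0}^t\big(u^{(k)}_{t-s}\zeta_k^{s-t}\big)\,\zeta_k^{-s}\,\Pi_kF^s/\sigma.$$
For fixed $s$, the summand tends to $u_*\zeta^{-s}\Pi_k\bar F^s$. By (11), its norm is at most
$$C\zeta_k^{-s}+C(\vartheta\zeta_*/\zeta_k)^s+C\sigma(\zeta_*^2/\zeta_k)^s.$$
Since all $\zeta_k\to\zeta$, the first two terms have uniformly small tails. The third contributes at most $C(\sigma\zeta_*^t)^2\le C\zeta_*^{2\tau}$ to $\Pi_k\Delta^t$. Split the sum at a fixed $s_0$, pass to the limit along the runs, and then let $s_0\to\infty$. Since $\sigma\zeta_k^t\to\Theta_k\zeta^\tau$, the second claim follows. ∎

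### A.5 The collapse phase

The next lemma shows that the token with the fastest early growth wins, however far behind it starts.

**Lemma A.6.** *Suppose that $\xi$ has a unique largest coordinate $j$. Along a further subsequence, the runs collapse onto $j$ at time $T$, with common constants.*

*Proof.* **(1) A limiting orbit.** By Lemma A.5 and a diagonal argument, we may assume that $\pi^{T+\tau}\to P^\tau$ for every $\tau\in\mathbb Z$. Each $P^\tau$ is positive, and $P^\tau\to\pi^0$ as $\tau\to-\infty$.

By (3) and (i), $q_i^{T+\tau}\to P_i^\tau$ as well. Since $q_i\le1$, Adam's moving averages converge to those of $P_i$ on $\mathbb Z$. For $i\ne j$, equation (4) becomes
$$d_i^\tau:=D\log(P_j/P_i)^\tau=h\big(U^\tau(P_j)-U^\tau(P_i)\big).$$
By (i), $P_i^{\tau+1}\le e^{hR}P_i^\tau$ for every $i$, so all these sequences are admissible.

Lemma A.5 gives $d_i^\tau>0$ for all sufficiently negative $\tau$. Lemma A.1 writes $d_i^\tau$ as a positive combination of its earlier values. Hence $d_i^\tau>0$ for every $\tau$, and $P_j^\tau$ increases to a positive limit.

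**(2) The gaps grow linearly.** Choose $L$ with $\sum_{l\le L}K_l>1$. Since $P_j$ converges, there are $\tau_0$ and $\delta_0>0$ such that
$$\sum_{l\le L}K_l^\tau(a)\ge1\qquad\text{if }\tau\ge\tau_0\text{ and }\sup_{s\le\tau}|\log(a^s/P_j^s)|\le L\delta_0.$$
For $\tau\ge\tau_0$, put
$$d=\min(\delta_0,d_i^{\tau-1},\dots,d_i^{\tau-L}),\qquad a^s=P_j^s\,e^{d\min(\tau-s,L)}\quad(s\le\tau).$$
The sequence $a$ is admissible and $a/P_i$ is nondecreasing. Two applications of Lemma A.1 give
$$d_i^\tau\ge h\big(U^\tau(P_j)-U^\tau(a)\big)\ge d.$$
By induction, $d_i^\tau$ is bounded away from zero for $\tau\ge\tau_0$. Thus $P_j^\tau\to1$. For every small $\delta>0$, we also have $P_i^{\tau+1}\le e^{-2\delta}P_i^\tau$ for all $i\neq j$ and all large $\tau$.

**(3) The moments of the other tokens.** Suppose that a sequence $a$ eventually decays by exactly the factor $e^{-\delta}$ per step, with $\beta_2e^{2\delta}<1$. Summing geometric series gives $a^\tau/S^\tau(a)\to G_\delta$ and $U^\tau(a)\to Q_\delta$, where
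$$G_\delta=\sqrt{\frac{1-\beta_2e^{2\delta}}{1-\beta_2}},\qquad Q_\delta=\frac{(1-\beta_1)G_\delta}{1-\beta_1e^\delta}=1-\frac{\gamma\delta}{h}+O(\delta^2).$$
Because $\gamma>1$, we can fix $\delta>0$ so small that the conclusion of step (2) holds and
$$\beta_2e^{4\delta}<1,\qquad G_{2\delta}<G_\delta<1,\qquad Q_{2\delta}<Q_\delta<1,\qquad h(1-Q_\delta)>\delta.$$
For $i\ne j$, let $a$ agree with $P_i$ up to a large time and then decay by the factor $e^{-2\delta}$ per step. Then $a$ is admissible and $a/P_i$ is nondecreasing. Hence $P_i^s/P_i^\tau\ge a^s/a^\tau$ for $s\le\tau$. This and Lemma A.1 give
$$\limsup_{\tau\to\infty}\frac{P_i^\tau}{S^\tau(P_i)}\le G_{2\delta},\qquad \limsup_{\tau\to\infty}U^\tau(P_i)\le Q_{2\delta}.$$

**(4) An invariant region for the actual runs.** Let
$$m_i^t=(1-\beta_1)\sum_{s=0}^t\beta_1^{t-s}q_i^s,\qquad v_i^t=(1-\beta_2)\sum_{s=0}^t\beta_2^{t-s}(q_i^s)^2$$
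be the uncorrected moments. For a small $\theta>0$, consider the conditions
$$\frac{q_i^t}{\sqrt{v_i^t}}\le G_\delta,\quad \frac{m_i^t}{\sqrt{v_i^t}}\le Q_\delta\quad(i\ne j),\qquad \sum_{i\ne j}q_i^t\le\theta,\qquad m_j^t\ge1-2\theta, \tag{12}$$
where $i$ ranges over $1,\dots,n$.

By steps (2) and (3), the limiting orbit satisfies these conditions strictly at some time $\tau_1$. All sufficiently late runs in the sequence therefore satisfy (12) at $T+\tau_1$. They also satisfy $|\rho|,\epsilon,q_y^t,\beta_2^t\le\theta$ for every $t\ge T+\tau_1$.

Suppose that (12) holds at such a time $t$. Then $q_j^t\ge1-2\theta$ and $c\le S^t(q_j)\le1$. By (4),
$$\Delta_j^t\ge h-C\theta,\qquad \Delta_i^t\le hQ_\delta+C\theta\quad(i\ne j).$$
By (3), if $\theta$ was chosen small enough,
$$\frac{q_i^{t+1}}{q_i^t}=\frac{q_j^{t+1}}{q_j^t}\,e^{D\ell_i^t-D\ell_j^t}\le e^{-h(1-Q_\delta)+C\theta}\le e^{-\delta}.$$
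The last two conditions in (12) therefore persist.

For the first two, put $f=q_i^{t+1}/\sqrt{v_i^t}\le e^{-\delta}G_\delta$ and $Q=m_i^t/\sqrt{v_i^t}\le Q_\delta$. The new ratios are
$$\frac{f}{\sqrt{\beta_2+(1-\beta_2)f^2}}\qquad\text{and}\qquad\frac{\beta_1Q+(1-\beta_1)f}{\sqrt{\beta_2+(1-\beta_2)f^2}}.$$
Both are nondecreasing in each variable on $[0,1]^2$. For the second, the derivative in $f$ has the sign of $(1-\beta_1)\beta_2-\beta_1(1-\beta_2)Qf>0$. At $(f,Q)=(e^{-\delta}G_\delta,Q_\delta)$, they equal $G_\delta$ and $Q_\delta$. Thus (12) holds at all later times.

It follows that $q_i^t\le e^{-\delta(t-T-\tau_1)}$ for $i\ne j$. Since $p_i^t\le Cq_i^t$, fact (i) gives $1-p_j^t\le Ce^{-c(t-T)}$. The bound for $t\le T$ follows from Lemma A.5. ∎

### A.6 Proofs of the selection theorems

Suppose that one of the theorems fails. Then, for each integer $r$, there is a counterexample with $|\rho|+\epsilon\le1/r$ and constants $c=1/r$, $C=r$. By Lemma A.6, it suffices to show that, along a subsequence, the asserted winner is the unique largest coordinate of $\xi$.

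**Proof of Theorem 3.5.** Pass to a subsequence on which $j$ is fixed. All $\zeta_k$ equal $\zeta$, so (10) is a positive multiple of $-\bar\epsilon A/\pi^0-\bar\rho B\pi^0$. The gap condition in (2) passes to the limit, making $j$ its unique largest coordinate. ∎

**Proof of Corollary 3.6.** The difference between the values of (2) at $i$ and at $j$ is
$$(\pi_i^0-\pi_j^0)\Big(B\rho-\frac{A\epsilon}{\pi_i^0\pi_j^0}\Big).$$
In each of the three cases, take $j$ to be the stated winner. The difference is then at least $\kappa\sigma$ for all $i\neq j$ and some fixed $\kappa>0$. ∎

**Proof of Theorem 3.7.** Here $(\bar\epsilon,\bar\rho)=(1,0)$ and $T\asymp\log(1/\epsilon)$.

In case 1, $\rho T\to0$, so all $\Theta_k$ are equal. Then $\xi$ is a positive multiple of $-1/\pi^0$, whose unique largest coordinate is $1$.

In case 2, $\rho T\to\infty$. The eigenvalues of $\Gamma$ are distinct and $d\zeta/dh>0$. Thus $\zeta_*$ belongs to the smallest eigenvalue, and every other mode has $\zeta_k/\zeta_*\le e^{-c\rho}$. Those modes have $\Theta_k=0$. By Lemma A.3, the unique largest coordinate of $\xi$ is $n-1$.

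In both cases, $\zeta_*=\zeta+O(|\rho|)$ gives the stated collapse time. ∎
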